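# How Much Can Irrelevant Features Change the Value of a Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A logistic transition model may give small weights to random features attached to the states. We determine, up to logarithmic factors, how far such weights can move the value of a given policy. For weights of size $\delta$ and effective horizon $H$, variance-aware simulation lemmas give a normalized error of $\delta\sqrt H$. We show that the true worst case depends on what the policy can remember. With $M\le\sqrt H$ memory states, it is $\delta(MH)^{1/3}$ if the policy can read a clock and $\delta(M^2H)^{1/4}$ if it cannot. The bounds do not depend on the number of states, actions or effects, and explicit domains attain them. A version holds for all weights in a group lasso ball at once, and so covers learned weights.

## 1. Introduction

Nguyen et al. (2013) learn transition models for reinforcement learning by predicting the effect of an action from state features. They use multinomial logistic regression with a group lasso penalty, and test it by adding hundreds of random binary features to a grid-world. Their value bound treats all weight errors alike. Yet a weight on a random feature creates a special kind of error. It is independent from state to state, so it may cancel along a trajectory. It is also frozen, so it may accumulate when a state is revisited.

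We ask how much of this error survives in the worst environment. The answer turns out to depend on the type of policy. Up to logarithms, its three extreme cases are as follows.

| Policy | Worst value error | Horizon at which weight $\delta$ can matter |
|---|---|---|
| Stationary Markov | $\delta H^{1/4}$ | $\delta^{-4}$ |
| Time-dependent Markov | $\delta H^{1/3}$ | $\delta^{-3}$ |
| History-dependent | $\delta H^{1/2}$ | $\delta^{-2}$ |

Our main result is the middle row, together with its extension to every memory size. A clock lets a policy amplify the error at a single state by $H^{1/3}$. We prove that arbitrarily many noisy states, connected in any way, do no better than that one state, up to logarithms.

Section 2 sets up the model and states the bounds, first for fixed weights and then for learned ones. Section 3 discusses earlier work, and Section 4 constructs the matching examples. Full proofs of the upper bounds are in the supplementary material after the references.

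## 2. Method

We use the situation calculus MDP (CMDP) of Nguyen et al. It has finite sets $S$, $A$, $E$ of states, actions and effects. Action $a$ in state $s$ produces effect $e$ with probability $P(e\mid s,a)$, and the pair $(s,e)$ determines the next state. Rewards $r(s,a,e)$ lie in $[0,1]$. The discount is $\gamma$, and $H=1/(1-\gamma)\ge2$.

The *baseline* $P$ is arbitrary. For example, it may be a logistic model of surfaces and walls. Adding an array $z$ to its logits gives

$$P_z(e\mid s,a)\propto P(e\mid s,a)\,e^{z(s,a,e)}.$$

For a given policy and initial distribution, the normalized value is

$$J(z)=(1-\gamma)\,\mathbb E_z\sum_{t\ge0}\gamma^t r(s_t,a_t,e_t)\in[0,1].$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1. CMDPs with random features

Each state carries $d$ independent fair signs $\xi_1(s),\dots,\xi_d(s)$. They are drawn once, independently across states. Feature $i$ has a weight table $W_i\in\mathbb R^{A\times E}$. Put

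$$z_W(s,a,e)=\sum_{i=1}^d\xi_i(s)W_i(a,e),\qquad \delta_i=\|W_i\|_\infty,\qquad \delta^2=\sum_i\delta_i^2 .$$

We study

$$\mathrm{err}=\big(\mathbb E_\xi\,(J(z_W)-J(0))^2\big)^{1/2}.$$

If $P$ is the true model, this is the error from keeping irrelevant features. If $P_{z_W}$ is the true model, it is the error from dropping weak ones.

Every policy chosen independently of $\xi$ satisfies the standard bounds

$$|J(z)-J(z')|\le\sqrt H\,\|z-z'\|_\infty,\qquad \mathrm{err}\le\delta\sqrt H. \tag{1}$$

A policy *with $M$ memory states* keeps a variable $m_t$ that takes $M$ values. It draws $a_t$ given $(s_t,m_t)$, and then draws $m_{t+1}$ given $(s_t,m_t,a_t,e_t)$. It is *clocked* if these rules may depend on $t$, and *stationary* otherwise. The case $M=1$ gives the usual Markov policies. Define

$$\Lambda=\begin{cases}(M^2H)^{1/4}&\text{for stationary policies,}\\ (MH)^{1/3}&\text{for clocked policies.}\end{cases}$$

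**Theorem 1 (Value Error)** *Let $1\le M\le\sqrt H$ and $0<\delta\le1$. For every CMDP, all weights of size $\delta$, and every policy with $M$ memory states chosen independently of $\xi$,*

$$\mathrm{err}\le C\,\delta\Lambda\,\log^{4/3}(2dH).$$

*For stationary policies the exponent $4/3$ can be replaced by $1/2$. Conversely, for both types of policy there is an instance with $d=1$ and*

$$\mathrm{err}\ge c\min\{1,\delta\Lambda\}.$$

Both rates reach $\delta\sqrt H$ at $M=\sqrt H$. By (1), further memory adds nothing.

### 2.2. Sensitivity of the value to single states

Fix a table $w\in\mathbb R^{A\times E}$ with $\|w\|_\infty\le1$. Let $\partial_s$ denote the derivative in $\theta$ when $\theta w$ is added to the logits at state $s$. Set $\Gamma=\Lambda$ for stationary policies, and $\Gamma=\Lambda\log^{5/6}(2H)$ for clocked ones.

**Theorem 2 (Derivative Bounds)** *For every policy with $M\le\sqrt H$ memory states, at every $z$,*

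$$\sum_s(\partial_sJ)^2\le C\Lambda^2,\qquad \sum_s|\partial_s^2J|\le C\Gamma^2 .$$

The first sum controls the fluctuation of $J(z_W)$, and the second controls the shift of its mean. Both are needed. The crude estimate $CH$ for the second sum would allow a shift of $\delta^2H$, and would leave the critical horizon at $\delta^{-2}$.

#### 2.2.1. Stationary policies

[**Proof Sketch**] One pair $(s,m)$ has bounded influence on the value, however often it is visited. One state therefore has influence $O(M)$. By the law of total variance, all influences sum to $O(\sqrt H)$. This gives the first bound. Applying the single-pair estimate to the Green function gives the second.

#### 2.2.2. Clocked policies

[**Proof Sketch**] Unroll the process into nodes $(t,s,m)$. A mass-transport argument, adapted from Paterson et al. (2009), bounds the influences of the nodes in $\ell_{3/2}$. Over $n$ steps each state owns at most $Mn$ nodes, so the gradient has $\ell_{3/2}$ norm $O((Mn)^{1/3})$.

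The second derivatives come from pairs of visits to the same state. Cut each pair at a dyadic time between the two visits. The part after the cut is a gradient, which we control in $\ell_{3/2}$. The part before the cut measures what the current node remembers about past outcomes at each state. The main step bounds this vector in the dual norm $\ell_3$, again by $(Mn)^{1/3}$ up to logarithms.

The difficulty is that the state space may be large enough to store the whole history. The key observation is that at most $n$ states have been seen before. Whenever the process returns to one of them, everything it remembers must fit into one of polynomially many nodes.

### 2.3. Learned weights

A learner's weights depend on the features, so Theorem 1 does not apply to them directly. We therefore give a bound that is uniform in $W$.

**Theorem 3 (Learned Weights)** *Fix $\rho>0$, $\eta\in(0,1)$ and a finite set $\Pi$ of policies of one type with $M\le\sqrt H$ memory states. Put*

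$$T=\log\frac{4d|S|}{\eta},\qquad Q=|A||E|\log(2dH)+\log\frac{|\Pi|}{\eta}.$$

*With probability at least $1-\eta$ over the features, every policy in $\Pi$ and every $W$ with $\sum_i\delta_i\le\rho$ satisfy*

$$|J(z_W)-J(0)|\le C\rho\,\Gamma\sqrt{TQ}.$$

[**Proof Sketch**] Sort the features by weight and add them in blocks of doubling size. Theorem 2 holds for every baseline, so the earlier blocks can be absorbed into the baseline. A union bound handles each new block.

The sum $\sum_i\delta_i$ is at most the group lasso norm $\sum_{a,i}\|W_i(a,\cdot)\|_2$. Suppose a learned model has norm at most $\rho$ on the random features, and logit error at most $b$ from all other terms, including the intercept. By (1) and Theorem 3, choosing the best policy in $\Pi$ under that model loses at most

$$2b\sqrt H+C\rho\,\Gamma\sqrt{TQ}$$

against the best policy in $\Pi$. This requires no assumption on how the data were collected. The restriction to a policy class is necessary, as Section 4.1 shows.

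## 3. Related work

Nguyen et al. (2013) bound the normalized loss from a weight error by a term linear in $H$ and proportional to the square root of that error. This is a form of the simulation lemma (Kearns & Singh, 2002). Lobel and Parr (2024) found the optimal form of that lemma for worst-case errors in total variation. Total-variance and trajectory-divergence arguments (Azar et al., 2013; Foster et al., 2021) give the square-root dependence in (1). Those arguments apply equally to history-dependent policies, for which (1) is tight, so they cannot give the smaller exponents.

O'Cinneide (1993) and Thiede et al. (2015) bound the effect of relative perturbations on stationary distributions. Our estimate for one pair $(s,m)$ is a discounted form of their idea. Li et al. (2021) prove perturbation bounds for time-dependent policies. For errors of a uniform relative size, these bounds grow with the number of states. Mannor et al. (2007) approximate the bias and variance of a value estimate under independent errors at different states. Their expansions describe a given chain, whereas we bound the worst case over all chains and allow clocks and memory.

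Recent work on logistic transition models (Hwang & Oh, 2023; Boudart et al., 2026) and sparse linear MDPs (Golowich et al., 2024) studies exploration with arbitrary features. It does not address cancellation among random ones.

Our stationary example is a version of Sinai's (1982) walk, whose weak-disorder time scale $\delta^{-4}$ is known (Seignourel, 2000). A clock has long been known to help a finite memory test a coin (Cover, 1969; Hellman & Cover, 1970). The exponent $1/3$ appears for one coin in Braverman et al. (2021), and for block stacking in Paterson et al. (2009). Lemma 1 below adapts the latter's comparison of second moment and spread. What we add is control of arbitrarily many independently perturbed states, including their combined second-order effect.

## 4. Worst-case domains

Two domains prove the lower bounds in Theorem 1. Each uses one random feature $\xi$. Some baseline probabilities are zero. By continuity they can be made positive at the cost of a constant factor.

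### 4.1. Corridor domain

Let $N=\lfloor\sqrt H/M\rfloor$ and $L=NM$. The states are $1,\dots,3N$. With memory $m\in\{1,\dots,M\}$, the pair $(s,m)$ encodes the position $x=M(s-1)+m\in\{1,\dots,3L\}$.

An action is a triple $(j_+,j_-,k)\in\{-1,0,1\}^2\times\{0,1\}$. Under the baseline it produces the effect $(\sigma,j_\sigma)$, where $\sigma$ is a fair sign. The state moves by $j_\sigma$, staying put if that would leave the corridor. The weight of this effect is $\delta\sigma k$.

A stationary policy chooses $j_\pm$ and updates its memory so that $x$ moves by $\sigma$, holding when it would pass an end. It sets $k=1$ exactly in the middle third. The start is uniform on the left third. The reward is $1$ on the right third and $0$ elsewhere.

**Baseline value.** At $z=0$ the position is a simple random walk on a path with holding at the ends. It has a uniform stationary law and mixing time $O(L^2)$ (Levin & Peres, 2017). Since $L^2\le H$ and $\gamma^H\ge1/4$, we have $J(0)\ge c$.

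**Effect of the feature.** Write $J_\xi=J(z_W)$, and let $\Sigma$ be the sum of $\xi(s)$ over the $N$ middle states. The perturbed walk is reversible. Its stationary law is constant on each outer third, and the right constant is $e^{2\delta M\Sigma}$ times the left one.

Let $\xi^*$ be $\xi$ reflected and negated, which has the same law as $\xi$. Then $J_{\xi^*}$ is the value under $\xi$ with the start and reward regions exchanged. Reversibility gives

$$J_\xi/J_{\xi^*}=e^{2\delta M\Sigma}. \tag{2}$$

By Chebyshev's inequality, both values are within $4\,\mathrm{err}$ of $J(0)$ except with probability $2/16$. By the Paley–Zygmund inequality, $|\Sigma|\ge\sqrt N/2$ with probability at least $3/16$. Some $\xi$ therefore has both properties.

Either $\mathrm{err}\ge J(0)/8$, or taking logarithms in (2) gives $\delta M\sqrt N\le16\,\mathrm{err}/J(0)$. Since $M^2N\ge M\sqrt H/2$, in both cases

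$$\mathrm{err}\ge c\min\{1,\delta(M^2H)^{1/4}\}.$$

**Policies that see the feature.** Take $M=1$, and add to each action a sign that multiplies its weights. A policy chosen after seeing $\xi$ can bias every middle state to the right, or every one to the left. By (2), the two values have ratio $e^{2\delta N}$. One of them therefore differs from $J(0)$ by at least $c\min\{1,\delta\sqrt H\}$. These policies lie in a fixed class of size $2^N$, so the factor $\sqrt{\log|\Pi|}$ in Theorem 3 is attained here up to logarithms.

### 4.2. Timer domain

Let

$$L=\lfloor\min\{1/\delta,(MH)^{1/3}\}\rfloor,\qquad B=\lfloor(2L-1)/M\rfloor+4.$$

Since $M\le\sqrt H$, we have $BL^2\le6H$.

There is one *coin state*. It has two equally likely effects $\sigma=\pm1$, with weights $\delta\sigma$, and each leads to a state that displays $\sigma$. From there the policy can enter an absorbing goal, an absorbing failure, or a countdown of chosen length that ends at the coin. All of these moves are deterministic, so the feature does not affect them. The reward is $1$ at the goal and $0$ elsewhere.

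**Storing a counter in the clock.** The policy simulates a walk $x_0=L,x_1,\dots$ whose steps are the coin flips. It stops at the first step $\tau$ with $x_\tau\in\{0,2L\}$, and enters the goal if $x_\tau=2L$.

It keeps $x_k\bmod M$ in memory and makes flip number $k=0,1,\dots$ at time $kB+\lfloor x_k/M\rfloor$. An initial countdown schedules the first flip. After each flip, the clock, the memory and the displayed sign determine $x_{k+1}$. The policy can then schedule the next flip, which is $B-1$, $B$ or $B+1$ steps after the last.

A successful run reaches the goal at time $\tau B-2$. Put $\beta=\gamma^B$, and let the coin have logits $\pm\theta$. The value is then $\gamma^{-2}g(\theta)$, where

$$g(\theta)=\mathbb E_\theta\big[\beta^\tau\mathbf 1\{x_\tau=2L\}\big]=e^{\theta L}\,\mathbb E_0\big[\beta^\tau(\cosh\theta)^{-\tau}\mathbf 1\{x_\tau=2L\}\big].$$

**Effect of the feature.** For the fair walk, $\tau$ has mean $L^2$ and is independent of the exit side. Hence $g(0)\ge\beta^{L^2}/2\ge c$. Reweighting by the decreasing function $\beta^\tau$ cannot raise the mean of $\tau$. Jensen's inequality, $\cosh\delta\le e^{\delta^2/2}$ and $\delta L\le1$ now give

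$$g(\delta)\ge g(0)\,e^{\delta L-\delta^2L^2/2}\ge g(0)(1+\delta L/2).$$

The feature at the coin is $+1$ with probability $1/2$. Thus $\mathrm{err}\ge c\,\delta L\ge c\min\{1,\delta(MH)^{1/3}\}$.

## 5. Conclusions

Errors carried by random state features partly cancel in every environment, provided the policy has little memory and is not fitted to those features. We have determined the amount of cancellation for every memory size, with and without a clock.

The upper and lower bounds differ by logarithmic factors, and we do not know whether those factors are needed. The improvement covers policy evaluation and search within a limited class. An unrestricted planner can align the errors and recover the rate $\delta\sqrt H$. This gives a quantitative reason to remove irrelevant features before planning.

## Supplementary material

### A. Notation and proof of (1)

Let $F=r(s_{n-1},a_{n-1},e_{n-1})$ and $f_n(z)=\mathbb E_zF$. Then

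$$J=\sum_{n\ge1}(1-\gamma)\gamma^{n-1}f_n. \tag{3}$$

This is an average over a geometric variable $n$ with mean $H$, whose $k$-th moment is $O(H^k)$ for each fixed $k$. Derivatives of $f_n$ grow polynomially in $n$, so (3) can be differentiated term by term. Every $P_z$ is itself a baseline, so it suffices to bound derivatives at $z=0$.

For a direction $w$, define the score and its conditional variance by

$$\zeta_t=w(a_t,e_t)-\mathbb E[w(a_t,e_t)\mid s_t,a_t],\qquad V_t=\mathbb E[\zeta_t^2\mid s_t,a_t].$$

Both $\zeta_t$ and $\zeta_t^2-V_t$ are martingale differences. If $\|w\|_\infty\le1$, then $|\zeta_t|\le2$, $V_t\le1$ and $|\zeta_t^2-V_t|\le4$. The same holds if $w$ also depends on the state.

The derivative of $f_n$ in such a direction is $\mathbb E[F\sum_{t<n}\zeta_t]$, which has absolute value at most $\sqrt n$. With (3), this gives the first bound in (1).

For the second bound, the one-step divergence is

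$$\mathrm{KL}(P\,\|\,P_z)=\log\mathbb E_Pe^{z}-\mathbb E_Pz.$$

For $z=z_W$, Jensen's inequality bounds its average over $\xi$ by $\delta^2/2$. The baseline trajectory is independent of $\xi$. The chain rule and Pinsker's inequality therefore give $\mathbb E_\xi(f_n(z_W)-f_n(0))^2\le n\delta^2/4$. Now apply Minkowski's inequality to (3). ∎

### B. Proof of Theorem 2 for stationary policies

The pairs $x=(s,m)$ form a Markov chain. Write $x\in s$ if the state of $x$ is $s$. Let $o=(a,e,m')$ be the random outcome of one step from $x$, and let $x'$ be the next pair. Let $v(x)$ be the normalized value from $x$, and put $q=(1-\gamma)r+\gamma v(x')$, so that $\mathbb E_xq=v(x)$.

Let $G(x,y)$ be the expected discounted number of visits to $y$ from $x$. Let $G(y)$ be the same quantity from the initial distribution. Define

$$I_x=G(x)\,\mathbb E_x|q-v(x)|.$$

**One pair.** For any nonnegative reward, possibly depending on the pair,

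$$I_x\le2J. \tag{4}$$

To see this, let $R\ge1$ be the return time to $x$ and put $u(o)=\mathbb E_x[\gamma^R\mid o]$. Let $h$ be the expected discount factor at the first visit to $x$. Then $G(x)=h/\mathbb E_x(1-u)$. Nonnegativity of the reward gives $q\ge u(o)v(x)$ and $J\ge hv(x)$. Hence

$$I_x=2G(x)\,\mathbb E_x(v(x)-q)_+\le2hv(x)\le2J.$$

**All pairs.** For rewards in $[0,1]$, convexity gives $q^2\le(1-\gamma)+\gamma v(x')^2$. Also $\sum_xG(x)=H$ and

$$\gamma\sum_xG(x)\,\mathbb E_xv(x')^2\le\sum_xG(x)v(x)^2.$$

Thus $\sum_xG(x)\operatorname{Var}_x(q)\le1$, and Cauchy–Schwarz gives

$$\sum_xI_x\le\sqrt H. \tag{5}$$

**Derivatives.** Put $c_y=\mathbb E_y[\zeta q]$. Since $\zeta$ is centered, $G(y)|c_y|\le2I_y$. Differentiating the Bellman equation gives

$$\partial_sv(x)=\sum_{y\in s}G(x,y)c_y.$$

By (4), $|\partial_sJ|\le4M$. By (5), $\sum_s|\partial_sJ|\le2\sqrt H$. Therefore $\sum_s(\partial_sJ)^2\le8M\sqrt H$.

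Differentiating again gives

$$\partial_s^2J=\sum_{x\in s}G(x)\,\mathbb E_x[(\zeta^2-V)q]+2\sum_{x,y\in s}c_y\,G(x)\,\mathbb E_x[\zeta\,\gamma G(x',y)].$$

Each term of the first sum has absolute value at most $4I_x$. For the second sum, apply (4) to the reward $H\mathbf 1\{x=y\}$, whose value function is $G(\cdot,y)$. This gives

$$G(x)\,\big|\mathbb E_x[\zeta\,\gamma G(x',y)]\big|\le4G(y).$$

Consequently $\sum_s|\partial_s^2J|\le(4+16M)\sum_xI_x\le20M\sqrt H$. ∎

### C. Proof of Theorem 2 for clocked policies

**Lemma 1.** *Let $X_0,\dots,X_\ell$ be a finite, possibly time-inhomogeneous Markov chain with $X_0$ fixed. Let $g$ be a function of $X_\ell$ with mean $\mu$ and variance $\sigma^2$, and put $u_t=\mathbb E[g\mid X_t]$. For each node $v=(t,x)$ with $t<\ell$ and positive probability, set*

$$p_v=\Pr(X_t=x),\qquad \alpha_v=\mathbb E\big[\,|u_{t+1}-u_t|\;\big|\;X_t=x\big].$$

*Then $\sum_v(p_v\alpha_v)^{3/2}\le2\sigma^{3/2}$. If $0\le g\le1$ and $\mu>0$, the sum is also at most $2\mu^{3/2}\log(1/\mu)$.*

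*Proof.* Start with a unit mass at $\mu$, and process the nodes one by one in order of time. Let $u_v$ be the value of $u_t$ at node $v$. Processing $v$ removes mass $p_v$ from $u_v$ and redistributes it according to the law of $U$, which is $u_{t+1}$ conditioned on $X_t=x$. Note that $\mathbb EU=u_v$. The final measure is the law of $g$.

Let $k$ be a symmetric kernel that is convex in each variable separately. Track the energy $\iint k\,d\nu\,d\nu$ of the current measure $\nu$. By Jensen's inequality, the interaction between the moved mass and the rest cannot decrease. The self-interaction of the moved mass increases by at least

$$p_v^2\big(\mathbb E\,k(U,u_v)-k(u_v,u_v)\big). \tag{6}$$

First take $k(x,y)=|x-y|$. Then (6) equals $p_v^2\alpha_v$. The energy starts at $0$ and ends at most at $\sqrt2\sigma$, so $\sum p_v^2\alpha_v\le\sqrt2\sigma$. Orthogonality of martingale increments gives $\sum p_v\alpha_v^2\le\sigma^2$. Cauchy–Schwarz proves the first claim.

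Next take $k(x,y)=xy\log\max(x,y)$ on $[0,1]^2$, with $k(0,0)=0$. As a function of $x$, it is linear up to $y$ and convex after $y$, and its slope jumps upward at $y$. So it is separately convex. Nodes with $u_v=0$ have $\alpha_v=0$ and can be ignored. For the other nodes, (6) equals

$$p_v^2u_v\,\mathbb E\big[U\log\max(U/u_v,1)\big]\ge p_v^2u_v\,\mathbb E(U-u_v)_+=\tfrac12p_v^2u_v\alpha_v.$$

The energy starts at $\mu^2\log\mu$ and ends at most at $0$. Hence

$$\sum_vp_v^2u_v\alpha_v\le2\mu^2\log(1/\mu).$$

Pinsker's inequality gives $\mathbb E[U\log U]-u_v\log u_v\ge\alpha_v^2/(2u_v)$. Multiplying by $p_v$ and telescoping gives

$$\sum_vp_v\alpha_v^2/u_v\le2\mu\log(1/\mu).$$

Cauchy–Schwarz on the last two displays proves the second claim. ∎

Now fix $n$ and consider $f_n$. By the triangle inequality we may condition on the initial pair. Put $X_t=(s_t,m_t)$ for $t<n$ and $X_t=F$ for $t\ge n$. At times $t\ge n$, set $\zeta_t=0$ and regard no state as visited.

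Let $n'$ be the least power of two with $n'\ge n$, and put $\lambda=\log(4Mn)$. For a time interval $I\subseteq[0,n')$, define $Z^I\in\mathbb R^S$ by

$$Z^I_s=\sum_{t\in I}\zeta_t\mathbf 1\{s_t=s\}.$$

Steps 1–3 concern an interval of length $\ell$, conditionally on the history up to its start. We relabel it $[0,\ell)$ and write $Z=Z^{[0,\ell)}$.

**Step 1: gradients.** Let $g$ be a function of $X_\ell$. In the notation of Lemma 1,

$$\mathbb E[g\,\zeta_t\mathbf 1\{s_t=s\}]=\mathbb E[(u_{t+1}-u_t)\,\zeta_t\mathbf 1\{s_t=s\}].$$

So $|\mathbb E[gZ_s]|\le2\sum p_v\alpha_v$, where the sum runs over the at most $M\ell$ nodes with state $s$. By Hölder's inequality,

$$\sum_s|\mathbb E[gZ_s]|^{3/2}\le C(M\ell)^{1/2}\sum_v(p_v\alpha_v)^{3/2}.$$

The two parts of Lemma 1 now give

$$\|\mathbb E[gZ]\|_{3/2}\le C(M\ell)^{1/3}\sqrt{\operatorname{Var}g}, \tag{7}$$

$$\|\mathbb E[Z\mid X_\ell=x]\|_{3/2}\le C(M\ell)^{1/3}\log^{2/3}\frac1{\Pr(X_\ell=x)}. \tag{8}$$

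For (8), take $g=\mathbf 1\{X_\ell=x\}$ and divide by its mean.

Since $\partial_sf_n=\mathbb E[FZ_s^{[0,n)}]$ and $\|\cdot\|_2\le\|\cdot\|_{3/2}$, inequality (7) yields

$$\sum_s(\partial_sf_n)^2\le C(Mn)^{2/3}. \tag{9}$$

**Step 2: what the endpoint remembers about a fixed set.** Let $K\subseteq S$ be fixed with $|K|\le\ell$. Write $\mathbf 1_K$ for restriction of a vector to $K$. We claim

$$\mathbb E\,\big\|\mathbf 1_K\mathbb E[Z\mid X_\ell]\big\|_3^3\le CM\ell\lambda^2. \tag{10}$$

Let $\tau$ be the last time before $\ell$ at which $K$ is visited. If there is no such time, then $\mathbf 1_KZ=0$. Otherwise $\mathbf 1_KZ$ differs from $\mathbf 1_KZ^{[0,\tau)}$ by at most $2$, in one coordinate.

Let $x$ be a pair whose state is in $K$. Given $X_t=x$, the event $\{\tau=t\}$ and the variable $X_\ell$ depend only on the future. Therefore

$$\mathbb E[Z^{[0,t)}\mid\tau=t,X_t=x,X_\ell]=\mathbb E[Z^{[0,t)}\mid X_t=x].$$

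Put $\pi_{t,x}=\Pr(\tau=t,X_t=x)$, which is at most $\Pr(X_t=x)$. Jensen's inequality, (8) and $\|\cdot\|_3\le\|\cdot\|_{3/2}$ bound the left side of (10) by

$$C+CM\ell\sum_{t,x}\pi_{t,x}\log^2(1/\pi_{t,x}).$$

There are at most $N=M\ell^2$ terms, and their weights sum to at most $1$. Terms with $\pi_{t,x}\ge N^{-2}$ contribute at most $4\log^2N$ in total. Every other term is at most $C\sqrt{\pi_{t,x}}\le C/N$. This proves (10).

**Step 3: what the endpoint remembers about all states.** For $\ell$ a power of two, we claim

$$\big(\mathbb E\,\|\mathbb E[Z\mid X_\ell]\|_3^3\big)^{1/3}\le C(M\ell)^{1/3}\lambda^{5/3}. \tag{11}$$

Write each dyadic interval of length at least two as $I=[i,k)$, with halves $I^-=[i,j)$ and $I^+=[j,k)$. Let $K_I$ be the set of states whose first visit in $[0,\ell)$ falls in $I^-$. This set is determined by the history up to time $j$, and $|K_I|\le|I^+|$.

Each repeat visit to a state is separated from the first visit by the midpoint of exactly one dyadic interval containing both. Hence

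$$Z=Z^{\rm first}+\sum_I\mathbf 1_{K_I}Z^{I^+},$$

where $Z^{\rm first}$ collects the scores of first visits. It has at most $\ell$ nonzero entries, so $\|Z^{\rm first}\|_3\le2\ell^{1/3}$.

Put $Y^I=\mathbb E[Z^{I^+}\mid X_j,X_k]$. By the Markov property, this is also the conditional expectation of $Z^{I^+}$ given the history up to $j$, together with $X_k$ and $X_\ell$. The tower property gives

$$\mathbb E[Z\mid X_\ell]=\mathbb E\Big[Z^{\rm first}+\sum_I\mathbf 1_{K_I}Y^I\;\Big|\;X_\ell\Big].$$

For intervals of one length $h$, the sets $K_I$ are disjoint. Applying (10) to each $I^+$, conditionally on the history up to its start, gives

$$\mathbb E\,\Big\|\sum_{|I|=h}\mathbf 1_{K_I}Y^I\Big\|_3^3=\sum_{|I|=h}\mathbb E\,\|\mathbf 1_{K_I}Y^I\|_3^3\le CM\ell\lambda^2.$$

There are $O(\lambda)$ lengths. Jensen's and Minkowski's inequalities now give (11).

**Step 4: second derivatives.** Differentiating the trajectory probability twice gives

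$$\partial_s^2f_n=\mathbb E\Big[F\sum_{t<n}\mathbf 1\{s_t=s\}(\zeta_t^2-V_t)\Big]+2\sum_I\mathbb E\big[FZ_s^{I^-}Z_s^{I^+}\big], \tag{12}$$

where $I$ ranges over the dyadic subintervals of $[0,n')$ of length at least two.

For any fixed signs $b_s$, the martingale $\sum_{t<n}b_{s_t}(\zeta_t^2-V_t)$ has second moment at most $16n$. So the absolute values of the first terms in (12), summed over $s$, total at most $4\sqrt n$.

Now fix $I=[i,k)$, with midpoint $j$ and halves of length $\ell$. Put

$$Y=\mathbb E[Z^{I^-}\mid X_i,X_j],\qquad D=\mathbb E[FZ^{I^+}\mid X_j],$$

$$\sigma_I^2=\mathbb E\big(\mathbb E[F\mid X_k]-\mathbb E[F\mid X_j]\big)^2.$$

By the Markov property, $\mathbb E[FZ_s^{I^-}Z_s^{I^+}]=\mathbb E[Y_sD_s]$. Apply (11) to $Y$. Apply (7) to $D$, conditionally on $X_j$ and with $g=\mathbb E[F\mid X_k]$. Hölder's inequality and Cauchy–Schwarz give

$$\sum_s|\mathbb E[Y_sD_s]|\le\big(\mathbb E\|Y\|_3^2\big)^{1/2}\big(\mathbb E\|D\|_{3/2}^2\big)^{1/2}\le C(M\ell)^{2/3}\lambda^{5/3}\sigma_I.$$

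Over the intervals of one length, orthogonality of martingale increments gives $\sum\sigma_I^2\le1$. Hence $\sum\sigma_I\le\sqrt{n'/\ell}$, and this length contributes at most $CM^{2/3}\ell^{1/6}n^{1/2}\lambda^{5/3}$. The sum over lengths is geometric, so

$$\sum_s|\partial_s^2f_n|\le C(Mn)^{2/3}\lambda^{5/3}. \tag{13}$$

Finally, $M\le\sqrt H$ implies $\lambda\le C(1+n/H)\log(2H)$. Averaging (9) and (13) over $n$ as in (3) proves the theorem. ∎

### D. Proof of the upper bound in Theorem 1

Realize each sign $\xi_i(s)$ as the final value of an independent Brownian motion $B_{is}$, started at $0$ and stopped on reaching $\pm1$. The standard exit-time estimate says that it is still running at time $T$ with probability at most $2e^{-T}$. Let $z^T$ be $z_W$ with $B_{is}(T)$ in place of $\xi_i(s)$.

**Lemma 2.** *For fixed weights, any baseline, and $x\ge1$,*

$$\Pr\big(|J(z^T)-J(0)|>C\delta\Gamma\sqrt{Tx}\big)\le2e^{-x}.$$

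*Proof.* Put $y=\delta\Gamma\sqrt T$. Apply Itô's formula to $J(z^t)$ on $[0,T]$. The motions are independent, so no mixed second derivatives appear. Use Theorem 2 with $w=W_i/\delta_i$ for each nonzero $W_i$, and sum over $i$. The martingale part has quadratic variation at most $Cy^2$, and the total drift has absolute value at most $Cy^2$.

By the exponential martingale inequality, $|J(z^T)-J(0)|\le C(y\sqrt x+y^2)$ except with probability $2e^{-x}$. If $y\le1$, the term $y^2$ is absorbed. If $y>1$, the claim holds because $0\le J\le1$. ∎

It remains to compare $z^T$ with $z_W$ without a union bound over states. Put

$$R(s)=\max_{a,e}|z_W(s,a,e)-z^T(s,a,e)|.$$

This is at most twice the sum of $\delta_i$ over the motions at $s$ that are still running. Cauchy–Schwarz gives $\mathbb ER(s)^2\le8d\delta^2e^{-T}$.

At state $s$, the two effect distributions differ by at most $R(s)$ in total variation. Coupling the trajectories gives

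$$|f_n(z_W)-f_n(z^T)|\le n\,\mathbb E_{z_W}\max_{t<n}R(s_t).$$

By Jensen's inequality,

$$(f_n(z_W)-f_n(z^T))^2\le n^2\sum_sR(s)^2\,\Pr\nolimits_{z_W}(s\text{ is visited before time }n).$$

The probability of visiting $s$ depends only on the motions at other states, so it is independent of $R(s)$. These probabilities sum to at most $n$. The expectation of the right side is therefore at most $8n^3d\delta^2e^{-T}$.

Take $T=\log(dH^3)$. By (3), the $L^2$ distance between $J(z_W)$ and $J(z^T)$ is at most $C\delta$. Together with Lemma 2, this gives

$$\mathrm{err}\le C\delta\Gamma\sqrt{\log(2dH)},$$

which implies both upper bounds. ∎

### E. Proof of Theorem 3

With $T$ as in the theorem, all motions have stopped by time $T$ except with probability $\eta/2$. It therefore suffices to prove the bound for the features $B_{is}(T)$, with failure probability $\eta/2$.

Round each weight toward zero to a multiple of $\rho/(d\sqrt H)$. By (1), this changes each value by at most $\rho$. Each table $W_i$ now has at most $N=(2d\sqrt H+1)^{|A||E|}$ possible values.

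Sort the features so that $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$. For $0\le j\le\log_2d$, let block $j$ contain the ranks from $2^j$ to $\min\{d,2^{j+1}-1\}$. The square root of the sum of $\delta_i^2$ over this block is at most $2^{j/2}\delta_{(2^j)}$. There are at most $(dN)^{2^{j+1}}$ choices for the ordered features and tables in blocks $0,\dots,j$.

Fix one such choice and one policy. Condition on the features in the earlier blocks, and absorb them into the baseline. Apply Lemma 2 to block $j$ with $x=C2^jQ$. Except with probability $2e^{-x}$, adding the block changes the value by at most

$$C\,2^j\delta_{(2^j)}\,\Gamma\sqrt{TQ}.$$

For a large enough constant in $x$, the union bound over all choices and policies costs at most $\eta2^{-j-2}$. Summing over $j$, all these inequalities hold together with probability at least $1-\eta/2$.

On that event, add the blocks of any admissible rounded $W$ in order. Monotonicity gives

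$$\sum_j2^j\delta_{(2^j)}\le2\sum_i\delta_i\le2\rho.$$

The total change, including the rounding error, is at most $C\rho\,\Gamma\sqrt{TQ}$. ∎
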